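# THE OPTIMAL CONVERGENCE EXPONENT FOR SPARSE ELLIPTIC CONTROL WITH $C^1$ COEFFICIENTS DEPENDING ON ARBITRARILY MANY UNIFORM PARAMETERS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse distributed control of a random elliptic equation on a convex domain of dimension at most three, with a fixed positive $L^2$ regularization. The diffusion coefficient, or its logarithm, is affine in $d$ independent uniform parameters, numbered by size. Its realizations are uniformly elliptic and bounded in $C^1$, and no further decay of the expansion is assumed. We construct a stochastic linearized ADMM that uses $K$ evaluations of the coefficient and $K$ elliptic solves. Its objective error is $O(K^{-3+\epsilon})$ for every $\epsilon>0$, in expectation and with high probability, with a constant independent of $d$. Under a nondegeneracy condition on the target, no method that learns the coefficient from $K$ evaluations can guarantee an error of smaller order than $K^{-3}/\ln^2K$. The optimal exponent is therefore three, whereas the known bounds for independent sampling have exponent one.

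*Mathematics subject classification:* 90C15, 65D32, 65Y20, 35R60, 49M41.

*Key words:* PDE-constrained optimization, Sparse distributed control, Alternating direction method of multipliers, Dimension-independent rates, Minimax complexity.

## 1. Introduction

When a control must be chosen before the material properties of a system are known, it is natural to minimize an expected tracking error. An additional $L^1$ penalty confines the control to a small part of the domain. This leads to the problem

$$
\begin{aligned}
\min_{u\in U^{ad}}\quad & J(u)=\frac12\,\mathbb E\int_\Omega|y-y_d|^2dx+\frac\alpha2\int_\Omega|u|^2dx+\beta\int_\Omega|u|\,dx\\
\text{s.t.}\quad & -\nabla\cdot(a(x,\xi)\nabla y(x,\xi))=u(x)\ \text{ in }\Omega,\qquad y(x,\xi)=0\ \text{ on }\partial\Omega .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded convex domain, $y_d\in L^2(\Omega)$, $\alpha,\beta>0$, and $U^{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with constants $u_a<0<u_b$.

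Song, Wang, Wu and Yang [19] proposed a stochastic alternating direction method of multipliers (ADMM) for (1.1). They assume that, for all $\xi$,

$$
0<a_{\min}\le a(\cdot,\xi)\le a_{\max},\qquad \|a(\cdot,\xi)\|_{C^1(\bar\Omega)}\le\bar a_{\max},\tag{1.2}
$$

and prove an expected objective error $O(\ln K/K)$ after $K$ samples. Both of their examples have the form

$$
a=\Phi(b),\qquad b(x,\xi)=\psi_0(x)+\sum_{j=1}^d\xi_j\psi_j(x),\qquad \Phi(t)=t\ \text{ or }\ \Phi(t)=e^t,\tag{1.3}
$$

with $\xi$ uniform on $[-1,1]^d$. One reason to use stochastic approximation is that its rate does not depend on $d$, while sparse grids become expensive as $d$ grows. We ask for the best rate that is possible uniformly in $d$ under (1.2) and (1.3).

For methods based on independent samples, the available objective bounds are of order $K^{-1}$ at best in the number of samples. This applies to stochastic gradient methods [7, 14] and to sample average approximation [17]. Nonergodic estimates for a further stochastic ADMM are given in [4].

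Faster rates are known for fixed $d$, or when the expansion (1.3) decays. Deterministic quadrature is used for control problems in [15, 18]. The quasi-Monte Carlo results [9, 12] need $(\|\psi_j\|_\infty)\in\ell^q$ with $q<1$ to improve on Monte Carlo. Under the same summability, Zech and Schwab [20] obtain the quadrature order $2/q-1$ by exploiting vanishing first moments. The results of [1, 2, 6] take supports into account through a bound on $\sum_j\rho_j|\psi_j|$ with $(1/\rho_j)\in\ell^q$.

None of these conditions holds uniformly under (1.2). That hypothesis allows $\psi_j\equiv c/d$. It also allows $d$ disjoint bumps of height $cd^{-1/n}$, and mixtures of the two at all scales. We know of no earlier bound on this class that improves the Monte Carlo exponent uniformly in $d$.

Let $\mathcal E_K$ be the smallest worst-case expected objective error of a method that learns the coefficient from $K$ adaptively chosen realizations. The worst case is over all $d$ and all coefficients satisfying (1.2) and (1.3), with the parameters numbered as in (2.2) below. We prove that, for large $K$,

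$$
\frac{c}{K^3\ln^2K}\le\mathcal E_K\le\frac{C_\epsilon}{K^{3-\epsilon}}\qquad\text{for every }\epsilon>0.\tag{1.4}
$$

The upper bound (Theorem 3.2) is attained by a linearized ADMM that also needs only $K$ elliptic solves. The lower bound (Theorem 4.1) assumes that the bounds (1.2) hold strictly for $a\equiv1$ and that the target is nondegenerate.

The main work is to estimate the mean adjoint state with error about $K^{-3/2}$. The construction uses Taylor control variates, as in [3], and the moment cancellation of [20]. It also uses Carathéodory recombination [13] and sampling along a random arithmetic progression, a relative of random lattice rules [11]. Treating the leading part exactly and sampling the rest is the principle behind the trace estimator of [16].

The new step is to grade the coefficient by spatial scale and by parameter index at the same time. Second cumulants are then integrated in a small spatial basis, and higher cumulants in the original coordinates. The remainder is controlled in $W^{1,6/5}$ instead of $H^1$.

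The result concerns exponents. The constants depend on $\alpha$ and are very large for small $\epsilon$. Spatial discretization is not considered.

Section 2 describes the cost model and the algorithm. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes.

## 2. Stochastic Linearized ADMM for the Model Problem (1.1)

### 2.1. Reformulation and cost model

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, $|\cdot|_q$ for the $\ell^q$ norm, and $q'=q/(q-1)$. Let $S_\xi:H^{-1}(\Omega)\to H_0^1(\Omega)$ be the solution operator of the state equation. Then (1.1) is the problem of minimizing $f(u)+g(z)$ subject to $u=z$, where

$$
f(u)=\tfrac12\mathbb E\|S_\xi u-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad g(z)=\beta\|z\|_1+I_{U^{ad}}(z),
$$

and $I_{U^{ad}}$ is the convex indicator function. We denote the unique solution by $u^*$. The gradient of $f$ is

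$$
\nabla f(u)=\alpha u+\mathbb E\,p(u,\xi),\qquad p(u,\xi)=S_\xi(S_\xi u-y_d).
$$

Its linear part is self-adjoint with spectrum in $[\alpha,L_f]$, where $L_f=\alpha+C_p^4/a_{\min}^2$ and $C_p$ is the Poincaré constant.

By (1.2), the functions $b(\cdot,\xi)$ are bounded in $C^1(\bar\Omega)$. Fix $x$ and choose $\xi_j$ as the sign of $\psi_j(x)$, or of one of its partial derivatives. This gives

$$
\sum_{j\ge1}g_j(x)\le\Gamma,\qquad g_j:=|\psi_j|+|\nabla\psi_j|,\tag{2.1}
$$

with a fixed $\Gamma>0$ depending only on the constants in (1.2). If the parameters are numbered by decreasing $\|g_j\|_1$, then

$$
\|g_j\|_1\le\Gamma|\Omega|/j,\qquad j\ge1.\tag{2.2}
$$

Let $\mathcal A$ be the set of coefficients, with any finite $d$, that satisfy (1.2), (1.3) and (2.2). Every coefficient satisfying (1.2) and (1.3) belongs to $\mathcal A$ after renumbering.

An *evaluation* returns the function $a(\cdot,\xi)$ at a chosen $\xi\in[-1,1]^d$. A *solve* applies $S_\xi$, for an evaluated $\xi$, to one right-hand side in $H^{-1}(\Omega)$. A method knows $d$, $\Phi$, the constants in (1.2) and the other data of (1.1), but learns the $\psi_j$ only through evaluations. It may be adaptive and randomized. We set

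$$
\mathcal E_K=\inf_{\hat u}\ \sup_{a\in\mathcal A}\ \mathbb E\,[J(\hat u)-J(u^*)],
$$

where $\hat u\in U^{ad}$ ranges over the outputs of measurable methods using at most $K$ evaluations.

### 2.2. Algorithmic framework

We first construct an estimator of $\mathbb E\,p(u,\xi)$ for a fixed $u\in U^{ad}$. Write $\mathcal P(b)$ for the adjoint state belonging to the coefficient $\Phi(b)$.

Fix $\eta\in(0,1/6)$. A large integer $\ell_0$ and small numbers $\sigma,\delta>0$ will be chosen in Section 3.2, depending only on $\eta$ and the data. For a large integer $L$, put

$$
N=2^L,\qquad k_0=\lceil4L/\ell_0\rceil,\qquad d_\ell=k_016^\ell .
$$

We take $L$ so large that $d_{\ell_0}<N$. Adding zero terms to (1.3), we may assume $d>N$. Split $\xi=(\xi_H,\xi_M,\xi_T)$ into head, middle and tail parameters, and split $b$ accordingly:

$$
b_H=\psi_0+\sum_{1\le j\le d_{\ell_0}}\xi_j\psi_j,\qquad b_M=\sum_{d_{\ell_0}<j\le N}\xi_j\psi_j,\qquad b_T=\sum_{j>N}\xi_j\psi_j .
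$$

The functions $\psi_0,\dots,\psi_N$ are obtained from $N+1$ evaluations.

**The head.** Take a finite $\delta/(4\Gamma)$-net of $\Omega$. Divide the cube of head parameters into classes by rounding the values of $b_H$ on this net down to multiples of $\delta/2$. Let $\mathcal V$ be the space of functions of $\xi_H$ that are polynomials of degree less than $k_1=\lceil\sigma L\rceil$ on each class.

Draw $N^3$ independent copies of $\xi_H$. By Carathéodory's theorem, their empirical measure can be replaced by a probability measure $\sum_r\omega_r\delta_{\xi_H^r}$ that has at most $\dim\mathcal V$ atoms and the same integrals on $\mathcal V$.

**The middle.** Cut $\Omega$ by a cubic grid of side $2^{-2\ell/3}$. Since $n\le3$, there are $O(4^\ell)$ cells. Let $I_\ell$ replace a function on each cell by its value at one point of that cell. Define

$$
b^{(\ell)}=\sum_{d_{\ell_0}<j\le\min\{d_\ell,N\}}\xi_jI_\ell\psi_j\quad(\ell\ge\ell_0),\qquad \phi_\ell=b^{(\ell)}-b^{(\ell-1)}\quad(\ell>\ell_0).\tag{2.3}
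$$

Then $b^{(\ell_0)}=0$ and $b_M=\sum_{\ell>\ell_0}\phi_\ell$. For fixed $\xi_H$, the control variate is

$$
\Lambda(\xi_M)=\sum_{i=0}^L\,[t^i]\ \mathcal P\Big(b_H+\sum_{\ell=\ell_0+1}^Lt^\ell\phi_\ell\Big),\tag{2.4}
$$

where $[t^i]$ extracts a Taylor coefficient at $t=0$. It is a polynomial in $\xi_M$, and Lemma 3.7 computes its mean exactly.

**The tail and the sampling rule.** We symmetrize the tail by setting

$$
\bar p=\tfrac12\big[\mathcal P(b_H+b_M+b_T)+\mathcal P(b_H+b_M-b_T)\big].
$$

Let $\tau(s)=1-4\operatorname{dist}(s,\mathbb Z)$, applied componentwise. It maps the uniform distribution on a torus to the uniform distribution on a cube. For two independent uniform points $\theta,\vartheta$ of the torus, and a function $U$ of $(\xi_M,\xi_T)$, let

$$
Q_NU=\frac1N\sum_{i=1}^NU\big(\tau(\theta+i\vartheta)\big).
$$

These points are drawn independently of the head rule. With the subscript $r$ indicating $\xi_H=\xi_H^r$, the estimator is

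$$
G_N(u)=\sum_r\omega_r\big\{\mathbb E\Lambda_r+Q_N(\bar p_r-\Lambda_r)\big\}.\tag{2.5}
$$

For the outer iteration we modify the relaxed scheme of [19]. We put the box constraint into the $z$-step, linearize at $z^m$, and omit the growing proximal term. Given an estimate $G^m$ of $\mathbb E\,p(z^m,\xi)$, the updates are

$$
\begin{cases}
u^{m+1}=z^m+(\lambda^m-\alpha z^m-G^m)/\rho,\\
z^{m+1}=\Pi\big(\varrho u^{m+1}+(1-\varrho)z^m-\lambda^m/\rho\big),\\
\lambda^{m+1}=\lambda^m-\rho\big(\varrho u^{m+1}+(1-\varrho)z^m-z^{m+1}\big).
\end{cases}\tag{2.6}
$$

Here $\Pi(v)=\min\{u_b,\max\{u_a,\operatorname{sign}(v)(|v|-\beta/\rho)_+\}\}$ is the proximal map of $g/\rho$. For $\varrho=1$, the sequence $z^m$ is that of an inexact proximal gradient method. Step 3 below is the usual median selection in a metric space, see [10].

> **Algorithm 2.1:** Stochastic linearized ADMM with a graded control variate.
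>
> **Input:** $\eta$, $N$, $\rho\ge L_f$ and $\varrho\in(0,1]$. Set $z^0=\lambda^0=0$, $R=\lceil N^\eta\rceil$ and $m_*=\lceil2\rho\ln N/(\varrho\alpha)\rceil$.
>
> 1. **for** $m=0,\dots,m_*-1$ **do**
> 2. Compute $R$ independent copies of $G_N(z^m)$ with fresh randomness.
> 3. Let $G^m$ be a copy that is the center of a smallest ball containing more than half of the copies, among balls centered at copies.
> 4. Update $u^{m+1},z^{m+1},\lambda^{m+1}$ by (2.6).
> 5. **end**
>
> **Output:** $\hat z=z^{m_*}$ and $\hat\lambda=\lambda^{m_*}$.

## 3. Convergence Analysis

### 3.1. Preliminaries

In Sections 3.1 and 3.2, $C$ denotes constants depending only on $\Omega$, $\|y_d\|$, $u_a$, $u_b$ and the constants in (1.2). Further dependence is shown by a subscript. No constant depends on $d$, $N$, $a\in\mathcal A$ or $u\in U^{ad}$.

The first lemma extracts from (1.2) the decay that we need.

**Lemma 3.1.** *For $1<q<3/2$ and $m,j\ge1$,*

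$$
\sup_x\sum_{i>m}|\psi_i(x)|^q\le C_q\,m^{1-q},\qquad \|\psi_j\|_{3/2}\le C/j .
$$

*Proof.* On a bounded convex domain, $|\psi_i(x)|\le C\int_\Omega g_i(x')|x-x'|^{1-n}dx'$, see [8, Lemma 7.16]. Hölder's inequality for the measure $g_i\,dx'$ gives

$$
|\psi_i(x)|^q\le C\|g_i\|_1^{q-1}\int_\Omega g_i(x')|x-x'|^{(1-n)q}dx'.
$$

Sum over $i>m$, and use (2.1), (2.2) and $(n-1)q<n$. The second bound follows from (2.2) and the embedding $W^{1,1}\subset L^{3/2}$. $\square$

We call $b(\cdot,\xi)$, $\xi\in[-1,1]^d$, a *realization*. The realizations form a convex set. We use the embedding $W_0^{1,6/5}\subset L^2$, valid for $n\le3$. We also use Fromm's theorem [5]: on a bounded convex domain, $\Delta:W_0^{1,q}\to W^{-1,q}$ is an isomorphism for $1<q<\infty$.

**Lemma 3.2.** *Let $b$ be a realization. For small $\|\phi\|_\infty$,*

$$
\mathcal P(b+\phi)=\sum_{k\ge0}P_k(b)[\phi,\dots,\phi]\quad\text{in }H_0^1(\Omega).
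$$

*Here $P_k(b)$ is $k$-linear, and $\nabla P_k(b)[\phi_1,\dots,\phi_k]$ is a component of a sum of at most $2^k$ chains*

$$
\mathcal T_1\phi_1\mathcal T_2\phi_2\cdots\mathcal T_k\phi_kY.\tag{3.1}
$$

*The field $Y$ and the linear operators $\mathcal T_i$ do not depend on the $\phi_i$. They satisfy $\|Y\|\le C$ and $\|\mathcal T_i\|_{L^q\to L^q}\le C$ for $6/5\le q\le2$. If $b+\phi$ is also a realization, then, without any smallness of $\phi$,*

$$
\Big\|\mathcal P(b+\phi)-\sum_{i<k}P_i(b)[\phi,\dots,\phi]\Big\|\le C^{k+1}\|\phi\|_\infty^k.\tag{3.2}
$$

*Proof.* Let $a=\Phi(b)$ and let $S$ be its solution operator. If $F\in L^6$ and $w=S\nabla\cdot F$, then

$$
\Delta w=-\nabla\cdot(F/a)+\nabla(1/a)\cdot(a\nabla w+F).
$$

By the energy estimate, the last term is bounded by $C\|F\|$ in $L^2\subset W^{-1,6}$. Fromm's theorem gives $\|\nabla w\|_6\le C\|F\|_6$. The operator $\nabla S\nabla\cdot$ is symmetric, so duality and interpolation bound it on $L^q$ for $6/5\le q\le6$. In particular, $S\nabla\cdot$ maps $L^{6/5}$ into $L^2$. Hence

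$$
\mathcal T(F_1,F_2)=\big(\nabla S\nabla\cdot F_1,\ \nabla S(S\nabla\cdot F_1+\nabla\cdot F_2)\big)
$$

is bounded on $L^q$ for $6/5\le q\le2$. One application of $\mathcal T$ takes two solves.

Let $Y=(\nabla y,\nabla p)$ belong to $b$, and let $\tilde Y$ belong to $b+\phi$. The state and adjoint equations give

$$
\tilde Y=Y+\mathcal T\Big(\sum_{i\ge1}a_i\phi^i\,\tilde Y\Big),\qquad a_i=\Phi^{(i)}(b)/i!,\quad|a_i|\le C.\tag{3.3}
$$

The part of degree $k$ in the Neumann series is the sum of $\mathcal Ta_{i_1}\phi^{i_1}\cdots\mathcal Ta_{i_s}\phi^{i_s}Y$ over the compositions $i_1+\dots+i_s=k$. Replacing the factors $\phi$ from left to right by $\phi_1,\dots,\phi_k$ gives (3.1), where each $\mathcal T_j$ is some $\mathcal Ta_i$ or the identity. Finally, (3.2) follows from Taylor's formula along the segment $b+t\phi$, which consists of realizations. $\square$

Through $\xi=\tau(\theta)$, we regard functions of the parameters as Fourier series $U=\sum_hU_he^{2\pi ih\cdot\theta}$. We say that $U$ has *order at most $k$* if $U_h=0$ whenever $h$ has more than $k$ nonzero entries. For scalar or vector coefficients, put $[U]_q=(\sum_h|U_h|^q)^{1/q}$. The next lemma is an $\ell^q$ version of the standard bounds for creation and annihilation operators.

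**Lemma 3.3.** *Let $1<q\le2$, let $\phi=\sum_jc_j\xi_j$, and let $U$ have order at most $k-1$. Then $\phi U$ has order at most $k$, and*

$$
[\phi U]_q\le\min\big\{|c|_1,\ 2k^{1/q'}|c|_q\big\}\,[U]_q .
$$

*Proof.* We have $\tau(s)=\sum_{\nu\text{ odd}}4(\pi\nu)^{-2}e^{2\pi i\nu s}$, and these coefficients sum to one. It therefore suffices to treat the sequence $V_h=\sum_jc_jU_{h-\nu e_j}$ for a fixed $\nu\ne0$. The claim about the order and the bound by $|c|_1$ are immediate.

Write $V_h=V_h'+V_h''$, where $V_h'$ contains the terms with $h_j\ne0$. At most $k$ of these are nonzero, so

$$
\sum_h|V_h'|^q\le k^{q-1}\sum_{h,j}|c_j|^q|U_{h-\nu e_j}|^q=k^{q-1}|c|_q^q[U]_q^q .
$$

For the other terms, Hölder's inequality with $|c_j|=|c_j|^{q-1}|c_j|^{2-q}$ gives

$$
|V_h''|^q\le|c|_q^{q(q-1)}\sum_{j:\,h_j=0}|c_j|^{q(2-q)}|U_{h-\nu e_j}|^q .
$$

In this sum, $h'=h-\nu e_j$ has $h'_j\ne0$. So each nonzero $U_{h'}$ occurs for at most $k$ indices $j$. Over these indices, $\sum|c_j|^{q(2-q)}\le k^{q-1}|c|_q^{q(2-q)}$. Thus $V''$ satisfies the same bound as $V'$. $\square$

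**Lemma 3.4.** *Let $1<q<3/2$ and $1\le k\le m$. Let $\phi=\sum_{j\in I}\xi_j\psi_j$ with $I\subset\{j>m\}$. Then*

$$
\mathbb E\|\phi\|_\infty^k\le C_q^k\,(k/m)^{(k-3)/q'} .
$$

*Proof.* Put $r=(k/m)^{1/q'}$. For fixed $x$, Lemmas 3.3 and 3.1 give

$$
\mathbb E|\phi(x)|^k\le[\phi(x)^k]_2\le[\phi(x)^k]_q\le(C_qr)^k .
$$

Take an $r$-net of $\Omega$ with at most $Cr^{-3}$ points. By (2.1), $\|\phi\|_\infty$ exceeds the maximum of $|\phi|$ on the net by at most $\Gamma r$. Summing the pointwise bound over the net proves the lemma. $\square$

For vector fields depending on the parameters, define

$$
|\!|\!|F|\!|\!|=\Big(\sum_h\|F_h\|_{6/5}^{6/5}\Big)^{5/6}=\Big(\int_\Omega[F(x)]_{6/5}^{6/5}\,dx\Big)^{5/6}.
$$

By the first expression, a deterministic operator bounded on $L^{6/5}$ is bounded in this norm. By the second, Lemma 3.3 can be applied at each $x$.

**Lemma 3.5.** *For a square-integrable $H_0^1$-valued function $U$ of $(\xi_M,\xi_T)$, the quantity $\operatorname{err}(U)=\mathbb E\|Q_NU-\mathbb EU\|$ satisfies*

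$$
\operatorname{err}(U)\le\min\Big\{2\,\mathbb E\|U\|,\ \ N^{-1/2}\big(\mathbb E\|U\|^2\big)^{1/2},\ \ CN^{-5/6}|\!|\!|\nabla U|\!|\!|\Big\}.
$$

*Proof.* The points $\theta+i\vartheta$ are uniform and pairwise independent. This gives the first two bounds. For the third, let $q=6/5$, $F=\nabla U$ and $D_N(s)=N^{-1}\sum_{j=1}^Ne^{2\pi ijs}$. By Jensen's inequality and Parseval's identity, for almost every $x$,

$$
\mathbb E_\theta|Q_NF-\mathbb EF|^q\le\Big(\sum_{h\ne0}|F_h|^2|D_N(h\cdot\vartheta)|^2\Big)^{q/2}\le\sum_{h\ne0}|F_h|^q|D_N(h\cdot\vartheta)|^q .
$$

For $h\ne0$, the number $h\cdot\vartheta$ is uniform modulo one. Since $|D_N(s)|\le\min\{1,(2N\operatorname{dist}(s,\mathbb Z))^{-1}\}$, we have $\mathbb E|D_N(h\cdot\vartheta)|^q\le C/N$. Integrate over $x$ and use $W_0^{1,6/5}\subset L^2$. $\square$

### 3.2. Accuracy and cost of the gradient estimator

We fix $\ell_0\ge1/\eta$ so large that

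$$
C_*\sum_{\ell\ge\ell_0}2^{-\eta\ell}\le\tfrac12 .\tag{3.4}
$$

Here $C_*\ge1$ exceeds the finitely many constants $C$ to which (3.4) is applied below. None of them depends on $\ell_0$. The numbers $\sigma$ and $\delta$ are fixed in the next proof.

**Lemma 3.6.** *The head rule has at most $C_\eta N^\eta$ atoms. With $H(\xi_H)=\mathbb E[p(u,\xi)\mid\xi_H]$, it satisfies*

$$
\mathbb E\Big\|\sum_r\omega_rH(\xi_H^r)-\mathbb E\,p(u,\xi)\Big\|\le CN^{-3/2}.
$$

*Proof.* Since $d_{\ell_0}\le5\cdot16^{\ell_0}L$, the polynomials of degree less than $k_1$ in $\xi_H$ form a space of dimension at most

$$
\binom{d_{\ell_0}+k_1}{k_1}\le(C_{\ell_0}/\sigma)^{\sigma L+1}.
$$

Choose $\sigma$ so small that this is at most $C_\eta N^\eta$. Then choose $\delta$ with $(C\delta)^\sigma\le1/4$, where $C$ is the constant in (3.2). The number of classes is bounded in terms of $\delta$ and the data. Hence $\dim\mathcal V\le C_\eta N^\eta$.

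Two head fields in the same class differ by at most $\delta$ in $L^\infty$. Apply (3.2) about one point of each class, and average over $(\xi_M,\xi_T)$. This shows that $H$ is uniformly within $C(C\delta)^{k_1}\le CN^{-2}$ of an element of $\mathcal V\otimes L^2(\Omega)$. So the reduced measure and the empirical measure integrate $H$ to within $CN^{-2}$ of each other. The empirical mean of $N^3$ samples has expected error at most $CN^{-3/2}$. $\square$

In the next three lemmas, $\xi_H$ is fixed and all bounds are uniform in it. By Lemma 3.2,

$$
\Lambda=\sum_{k\ge0}\ \sum_{\ell_1+\dots+\ell_k\le L}P_k(b_H)[\phi_{\ell_1},\dots,\phi_{\ell_k}].\tag{3.5}
$$

All $\ell_i$ exceed $\ell_0$, so $\Lambda$ has degree at most $L/\ell_0<k_0$.

**Lemma 3.7.** *One value of $\Lambda$ can be computed with $2(L+1)$ solves. The mean $\mathbb E\Lambda$ can be computed exactly with at most $C_\eta N^{1+9\eta}$ solves.*

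*Proof.* Insert $\phi=\sum_\ell t^\ell\phi_\ell$ in (3.3) and compare powers of $t$. Each coefficient is obtained from the earlier ones by one application of $\mathcal T$. This proves the first claim.

For the mean we use two orthonormal bases of the space of middle parameters. Give the coordinate vector $e_j$ the weight $\min\{\ell:j\le d_\ell\}$. At most $k_016^\ell$ coordinate vectors have weight $\ell$.

Next, let $V_\ell$ be the span of the vectors representing the linear forms $\xi_M\mapsto b^{(i)}(x,\xi_M)$, for $x\in\Omega$ and $i\le\ell$. The fields $b^{(i)}$ are constant on grid cells, so $\dim V_\ell\le C4^\ell$. Choose an orthonormal basis $(o_i)$ adapted to the nested spaces $V_{\ell_0+1}\subset\dots\subset V_L$. Give $o_i$ the weight $\min\{\ell:o_i\in V_\ell\}$, or $\infty$ if $o_i\perp V_L$. At most $C4^\ell$ of these vectors have weight $\ell$.

For a vector $\zeta$ of either basis, $\phi_\ell(\cdot,\zeta)=0$ when $\ell$ is less than the weight of $\zeta$. By (3.5), a derivative $\partial_{\zeta_1}\cdots\partial_{\zeta_k}\Lambda(0)$ therefore vanishes unless the weights of $\zeta_1,\dots,\zeta_k$ sum to at most $L$.

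The moment generating function of $\xi_j$ is $\sinh(s)/s=e^{s^2/6}\kappa(s)$, where $\kappa(s)=1+O(s^4)$. Since $\Lambda$ is a polynomial and the Laplacian is invariant under rotations,

$$
\mathbb E\Lambda=\Big(\prod_j\frac{\sinh\partial_{e_j}}{\partial_{e_j}}\Big)\Lambda(0)=\Big(\prod_ie^{\partial_{o_i}^2/6}\prod_j\kappa(\partial_{e_j})\Big)\Lambda(0).\tag{3.6}
$$

Expand the right side. In each derivative that occurs, every $o_i$ appears at least twice or not at all, and every $e_j$ appears at least four times or not at all.

Put $s=2^{-(1+\eta)}$. Counting with a generating function and using (3.4), the number of such derivatives of total weight at most $L$ is bounded by

$$
s^{-L}\prod_{\ell>\ell_0}(1+2s^{2\ell})^{C4^\ell}(1+2s^{4\ell})^{k_016^\ell}
\le N^{1+\eta}\exp\Big(2\sum_{\ell>\ell_0}\big(C4^{-\eta\ell}+k_016^{-\eta\ell}\big)\Big)\le N^{1+\eta}e^{1+k_0}.
$$

Since $k_0\le4\eta L+1$, this is at most $e^2N^{1+7\eta}$.

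Each of these derivatives has order $k\le L/\ell_0\le\eta L$. To compute one, insert $\phi=\sum_\ell t^\ell\phi_\ell(\cdot,\sum_{i\le k}s_i\zeta_i)$ in (3.3), and compare coefficients modulo $t^{L+1},s_1^2,\dots,s_k^2$. The derivative is the sum of the coefficients of $t^js_1\cdots s_k$, $j\le L$, in the adjoint state. There are $2^k(L+1)\le N^\eta(L+1)$ coefficients, and each takes two solves. $\square$

We record two estimates for the middle field. For $\ell\ge\ell_0$, with sums restricted to middle indices,

$$
b_M-b^{(\ell)}=\sum_{j>d_\ell}\xi_j\psi_j+\sum_{j\le d_\ell}\xi_j(\psi_j-I_\ell\psi_j).
$$

At each $x$, the coefficients of the first sum have $\ell^{6/5}$ norm at most $Cd_\ell^{-1/6}$, by Lemma 3.1. Those of the second have $\ell^1$ norm at most $C2^{-2\ell/3}$, by (2.1). Moreover $(k_0/d_\ell)^{1/6}=2^{-2\ell/3}$. Lemma 3.3 thus gives, for every $F$ of order less than $k_0$,

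$$
|\!|\!|\phi_\ell F|\!|\!|\le C2^{-2\ell/3}|\!|\!|F|\!|\!|,\qquad|\!|\!|b_MF|\!|\!|\le C2^{-2\ell_0/3}|\!|\!|F|\!|\!|.\tag{3.7}
$$

Also, Lemma 3.4 with $q=6/5$, $k=k_0$ and $m=d_{\ell_0}$ gives $\mathbb E\|b_M\|_\infty^{k_0}\le4^{\ell_0}(C2^{-2\ell_0/3})^{k_0}$. By (3.4) and $\eta<1/6$,

$$
C^{k_0}\,\mathbb E\|b_M\|_\infty^{k_0}\le4^{\ell_0}2^{-\ell_0k_0/2}\le C_\eta N^{-2}.\tag{3.8}
$$

**Lemma 3.8.** *We have $\operatorname{err}\big(\mathcal P(b_H+b_M)-\Lambda\big)\le C_\eta N^{-3/2+\eta}$.*

*Proof.* Let $U=\sum_{k<k_0}P_k(b_H)[b_M,\dots,b_M]$. By (3.2), (3.8) and the first bound of Lemma 3.5,

$$
\operatorname{err}\big(\mathcal P(b_H+b_M)-U\big)\le C_\eta N^{-2}.
$$

Expand each $b_M$ in $U$ as $\sum_\ell\phi_\ell$. By (3.5), $U-\Lambda$ consists of the terms with $\ell_1+\dots+\ell_k>L$. Applying (3.7) along each chain (3.1), and then (3.4), we get

$$
\begin{aligned}
|\!|\!|\nabla(U-\Lambda)|\!|\!|&\le\sum_{k<k_0}C^{k+1}\sum_{\ell_1+\dots+\ell_k>L}2^{-2(\ell_1+\dots+\ell_k)/3}\\
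&\le CN^{-2/3+\eta}\sum_{k\ge0}\Big(C\sum_{\ell>\ell_0}2^{-\eta\ell}\Big)^k\le CN^{-2/3+\eta}.
\end{aligned}
$$

The third bound of Lemma 3.5 finishes the proof, because $5/6+2/3=3/2$. $\square$

**Lemma 3.9.** *We have $\operatorname{err}\big(\bar p-\mathcal P(b_H+b_M)\big)\le C_\eta N^{-3/2+\eta}$.*

*Proof.* Apply Lemma 3.4 with $m=N$, with $q$ close to $3/2$, and with a large fixed $k\ge8$. This gives

$$
\big(\mathbb E\|b_T\|_\infty^8\big)^{1/8}\le C_\eta N^{-1/3+\eta/2}.\tag{3.9}
$$

Odd powers of $b_T$ cancel in $\bar p$. Let $\mathbb E_T$ denote the mean over $\xi_T$. By (3.2),

$$
\bar p-\mathcal P(b_H+b_M)=D+Z+W,\qquad\|W\|\le C\|b_T\|_\infty^4,
$$

where

$$
D=\mathbb E_TP_2(b_H+b_M)[b_T,b_T],\qquad Z=\sum_{i,j>N}\big(\xi_i\xi_j-\tfrac13\delta_{ij}\big)P_2(b_H+b_M)[\psi_i,\psi_j].
$$

By (3.9), $\mathbb E\|W\|^2\le C_\eta N^{-2}$. So $\operatorname{err}(W)\le C_\eta N^{-3/2}$ by Lemma 3.5.

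To estimate $Z$, let $q\in\{2,3/2\}$ and $1/\tilde q=1/q+1/6$. Hölder's inequality gives

$$
\|\psi_jF\|_{\tilde q}\le\|\psi_j\|_{3/2}^{1/4}\,\big\||\psi_j|^{3/4}F\big\|_q .
$$

Square and sum over $j>N$. Since $q\le2$, Minkowski's inequality and Lemma 3.1 yield

$$
\sum_{j>N}\|\psi_jF\|_{\tilde q}^2\le CN^{-1/2}\Big(\sup_x\sum_{j>N}|\psi_j(x)|^{3/2}\Big)\|F\|_q^2\le C_\eta N^{-1+\eta}\|F\|_q^2.\tag{3.10}
$$

In the last step we used $|\psi_j|^{3/2}\le C|\psi_j|^{3/2-\eta}$. Apply (3.10) twice to each chain $\mathcal T_1\psi_i\mathcal T_2\psi_jY$, passing from $L^2$ to $L^{3/2}$ and then to $L^{6/5}$. Since $W_0^{1,6/5}\subset L^2$,

$$
\sum_{i,j>N}\big\|P_2(b_H+b_M)[\psi_i,\psi_j]\big\|^2\le C_\eta N^{-2+2\eta}.
$$

The variables $\xi_i\xi_j-\delta_{ij}/3$, $i\le j$, are bounded and orthogonal. Hence $\mathbb E\|Z\|^2\le C_\eta N^{-2+2\eta}$, and $\operatorname{err}(Z)\le C_\eta N^{-3/2+\eta}$.

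To estimate $D$, fix $\xi_T$ and expand $P_2(b_H+b_M)[b_T,b_T]$ in powers of $b_M$. The term $D_k$ of degree $k$ is a sum of $\binom{k+2}{2}$ values of $P_{k+2}(b_H)$, each with two arguments $b_T$ and $k$ arguments $b_M$. As in (3.2), the remainder after the terms $k<k_0$ is at most $C^{k_0+1}\|b_M\|_\infty^{k_0}$. By (3.8), it contributes at most $C_\eta N^{-2}$ to $\operatorname{err}(D)$.

For fixed $\xi_T$, multiplication by $b_T$ is a deterministic operator of norm $\|b_T\|_\infty$. By (3.7) and (3.4),

$$
\sum_{k<k_0}|\!|\!|\nabla D_k|\!|\!|\le C\|b_T\|_\infty^2\sum_{k\ge0}(k+2)^2\big(C2^{-2\ell_0/3}\big)^k\le C\|b_T\|_\infty^2 .
$$

Averaging over $\xi_T$ and using (3.9) gives $|\!|\!|\nabla\sum_{k<k_0}\mathbb E_TD_k|\!|\!|\le C_\eta N^{-2/3+\eta}$. The third bound of Lemma 3.5 now yields $\operatorname{err}(D)\le C_\eta N^{-3/2+\eta}$. $\square$

**Theorem 3.1.** *Let $\eta\in(0,1/6)$, and let $N=2^L$ be sufficiently large in terms of $\eta$ and the data. For every $a\in\mathcal A$ and $u\in U^{ad}$, the estimator (2.5) uses at most $C_\eta N^{1+10\eta}$ evaluations and solves, and*

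$$
\mathbb E\,\big\|G_N(u)-\mathbb E\,p(u,\xi)\big\|\le C_\eta N^{-3/2+\eta}.
$$

*Proof.* By the symmetry of $\xi_T$, $\mathbb E\bar p_r=H(\xi_H^r)$. Conditionally on the head rule, the $r$-th bracket in (2.5) therefore estimates $H(\xi_H^r)$ with expected error $\operatorname{err}(\bar p_r-\Lambda_r)$. By Lemmas 3.8 and 3.9, this is at most $C_\eta N^{-3/2+\eta}$. The weights $\omega_r$ are nonnegative and sum to one, so Lemma 3.6 gives the error bound.

For each of the $C_\eta N^\eta$ atoms, the sampling rule takes $O(N)$ evaluations and $O(NL)$ solves. The exact mean takes $C_\eta N^{1+9\eta}$ solves, by Lemma 3.7. All fields $\phi_\ell$ are determined by $\psi_1,\dots,\psi_N$. $\square$

**Remark 3.1.** The remaining work consists of pointwise operations on fields, the Carathéodory reduction, and the orthogonalization that produces $(o_i)$. None of it involves the differential equation, and it is not included in the count.

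### 3.3. Convergence rate and high probability bounds

**Theorem 3.2.** *Let $\epsilon>0$, $\rho\ge L_f$, $\varrho\in(0,1]$ and $\lambda^*=\nabla f(u^*)$. There are $\eta,c_1,C_1>0$, depending only on $\epsilon,\rho,\varrho$, the constants in (1.2) and the deterministic data of (1.1), with the following property. For every $K\ge C_1$ one can choose $N$ so that, for all $a\in\mathcal A$, Algorithm 2.1 uses at most $K$ evaluations and $K$ solves, and*

$$
\operatorname{Prob}\Big(J(\hat z)-J(u^*)+\|\hat z-u^*\|^2+\|\hat\lambda-\lambda^*\|^2\le C_1K^{-3+\epsilon}\Big)\ge1-C_1e^{-K^{c_1}}.
$$

*Moreover, $\mathbb E\,[J(\hat z)-J(u^*)]\le C_1K^{-3+\epsilon}$.*

*Proof.* Put $v^m=z^m-\lambda^m/\rho$, $v^*=u^*-\lambda^*/\rho$ and $e^m=G^m-\mathbb E_\xi\,p(z^m,\xi)$. Then $z^m=\Pi(v^m)$ and $u^*=\Pi(v^*)$, and (2.6) becomes

$$
v^{m+1}=(1-\varrho)v^m+\varrho\big(z^m-\nabla f(z^m)/\rho\big)-\varrho e^m/\rho .
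$$

The map $\Pi$ is nonexpansive, and $z\mapsto z-\nabla f(z)/\rho$ has Lipschitz constant at most $1-\alpha/\rho$. Therefore

$$
\|v^{m+1}-v^*\|\le(1-\varrho\alpha/\rho)\|v^m-v^*\|+\varrho\|e^m\|/\rho .
$$

By the choice of $m_*$,

$$
\Theta:=\|v^{m_*}-v^*\|\le N^{-2}\|v^*\|+\alpha^{-1}\max_{m<m_*}\|e^m\|.\tag{3.11}
$$

The norm $\|v^*\|$ is bounded uniformly on $\mathcal A$.

Let $r$ be four times the error bound in Theorem 3.1. Conditionally on the past, each copy in Step 2 has error at most $r$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies do so with probability at least $1-e^{-R/8}$. In that case the ball selected in Step 3 has radius at most $2r$ and contains one of these copies, so $\|e^m\|\le3r$. Thus $\Theta=O(N^{-3/2+\eta})$ with probability at least $1-m_*e^{-R/8}$.

We have $\|\hat z-u^*\|\le\Theta$ and $\|\hat\lambda-\lambda^*\|\le2\rho\Theta$. Since $-\hat\lambda\in\partial g(\hat z)$, convexity gives

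$$
J(\hat z)-J(u^*)\le\langle\nabla f(\hat z)-\hat\lambda,\hat z-u^*\rangle\le3\rho\,\Theta^2 .
$$

The total cost is at most $m_*RC_\eta N^{1+10\eta}=O(N^{1+12\eta})$. Take the largest $N=2^L$ for which this bound does not exceed $K$. Take $\eta$ so small that $(3-2\eta)/(1+12\eta)\ge3-\epsilon$. This proves the probability bound. The expectation bound follows because $J$ is bounded on $U^{ad}$, uniformly on $\mathcal A$. $\square$

## 4. Optimality of the Exponent

The lower bound uses coefficients that are constant in space. As in Example 1 of [19], problem (1.1) then reduces to a deterministic problem involving two moments of $1/a$.

Let $S_0=(-\Delta)^{-1}$ with Dirichlet conditions. It maps $L^2(\Omega)$ boundedly into $C(\bar\Omega)$. Let $u_0$ be the optimal control for $a\equiv1$. It is continuous, because the optimality condition expresses it as a pointwise Lipschitz function of the adjoint state. Put

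$$
\chi=\gamma_2S_0^2u_0-\gamma_1S_0y_d,\qquad(\gamma_1,\gamma_2)=\begin{cases}(1,3),&\Phi(t)=t,\\(1/2,2),&\Phi(t)=e^t.\end{cases}
$$

We call the target *nondegenerate* if

$$
u_0(x_0)\notin\{u_a,0,u_b\}\quad\text{and}\quad\chi(x_0)\ne0\qquad\text{for some }x_0\in\Omega.\tag{4.1}
$$

Some condition is needed, since for large $\beta$ the optimal control is zero for every coefficient.

For any $\alpha,\beta,u_a,u_b$, every nonzero target has nondegenerate multiples. Indeed, $u_0=0$ exactly when $\|S_0y_d\|_\infty\le\beta$. Slightly above this threshold, $u_0$ is nonzero and uniformly small. Wherever $u_0\ne0$ we have $|S_0y_d-S_0^2u_0|\ge\beta$, and so $|\chi|\ge\gamma_1\beta-O(\|u_0\|)>0$ there.

**Theorem 4.1.** *Assume (4.1) and $a_{\min}<1<\min\{a_{\max},\bar a_{\max}\}$. Then there is $c_2>0$ such that*

$$
\mathcal E_K\ge c_2K^{-3}(\ln K)^{-2}
$$

*for all sufficiently large $K$. No restriction is placed on the number of solves or on other computation.*

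*Proof.* Let $d=2K$ and $a_c(x,\xi)=\Phi(\Phi^{-1}(1)+c\cdot\xi)$ for $c\in\mathbb R^d$. Fix $\kappa>0$ so small that $a_c\in\mathcal A$ whenever $|c|_\infty\le2\kappa/K$. This is possible because such vectors satisfy $|c|_1\le4\kappa$ and $|c_j|\le4\kappa/j$.

We first show that the optimal control $u_c$ determines $s=|c|_2^2/3$ up to $O(s^2)$. The variable $c\cdot\xi$ is symmetric, with variance $s$ and fourth moment at most $3s^2$. Hence

$$
\mu_i:=\mathbb E\,a_c^{-i}=1+\gamma_is+O(s^2),\qquad\nabla f(u)=\alpha u+\mu_2S_0^2u-\mu_1S_0y_d .
$$

Strong convexity gives $\|u_c-u_0\|=O(s)$. The pointwise optimality condition then gives $\|u_c-u_0\|_\infty=O(s)$.

Choose a ball $B\subset\Omega$ around $x_0$ on which $u_0$ stays away from $\{u_a,0,u_b\}$. For small $s$,

$$
\alpha u_c+\mu_2S_0^2u_c-\mu_1S_0y_d=-\beta\operatorname{sign}u_0(x_0)\quad\text{on }B.
$$

Subtracting the same identity for $c=0$, we find $(\alpha+S_0^2)(u_c-u_0)=-s\chi+O(s^2)$ on $B$. Define the Lipschitz functional

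$$
\Psi(u)=-\Big(\int_B\chi^2dx\Big)^{-1}\int_B\chi\,(\alpha+S_0^2)(u-u_0)\,dx .
$$

Then $\Psi(u_c)=s+O(s^2)$. If $|c|_\infty\le2\kappa/K$, then $s=O(1/K)$, and every $\hat u$ satisfies

$$
|\Psi(\hat u)-s|\le C_2\big(\|\hat u-u_c\|+K^{-2}\big),\tag{4.2}
$$

with $C_2$ independent of $K$ and $c$.

Now let $c=\kappa X/(K\sqrt{\ln K})$, where $X$ is a standard Gaussian vector in $\mathbb R^{2K}$. The event $|c|_\infty\le2\kappa/K$ has probability at least $1-4/K\ge3/4$.

An evaluation at $\xi$ reveals only the number $X\cdot\xi$. We regard the method as acting on these numbers, extend it arbitrarily to inputs outside $\mathcal A$, and condition on its internal randomness. By orthogonalizing its queries, and adding queries if necessary, we may assume that it observes the components of $X$ in $K$ adaptively chosen orthonormal directions.

By rotation invariance and induction on the queries, the remaining component of $X$ is conditionally standard Gaussian in a space of dimension $K$. So, given the observations, $|X|_2^2$ is a known number plus a chi-square variable with $K$ degrees of freedom. The density of this variable is $O(K^{-1/2})$, uniformly on the real line. Since $\Psi(\hat u)$ is a function of the observations, there is $c_3>0$ such that

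$$
|\Psi(\hat u)-s|\ge c_3\frac{\sqrt K}{K^2\ln K}
$$

with probability at least $3/4$.

Combining this with (4.2), for large $K$ there is probability at least $1/2$ that $a_c\in\mathcal A$ and $\|\hat u-u_c\|\ge c_3K^{-3/2}/(2C_2\ln K)$. Finally, $J(\hat u)-J(u_c)\ge\frac\alpha2\|\hat u-u_c\|^2$, and the supremum over $\mathcal A$ dominates the average over those $c$ with $a_c\in\mathcal A$. $\square$

**Remark 4.1.** Theorem 4.1 covers stochastic approximation, sample average approximation, quasi-Monte Carlo and adaptive sparse grids, as long as they access the coefficient through realizations. The obstruction is the estimation of a variance. The theorem does not apply to a method that is also given the exact covariance function of $b$.

## 5. Conclusion

We have determined the best dimension-independent exponent for problem (1.1) with $n\le3$, fixed $\alpha>0$, and affine or log-affine coefficients in independent uniform parameters numbered by size. Uniform ellipticity and a $C^1$ bound suffice for an objective error $O(K^{-3+\epsilon})$ from $K$ evaluations and $K$ solves. An objective tolerance $\mathrm{tol}$ therefore needs about $\mathrm{tol}^{-1/3}$ solves, compared with the bound of about $\mathrm{tol}^{-1}$ in [19]. For nondegenerate targets, no method based on evaluations has a better exponent.

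The proof uses the independence of the parameters and the form (1.3), which the analysis in [19] does not need. We have not implemented the estimator, and it remains open whether the same exponent can be reached with constants small enough for practical computation.

## References

[1] M. Bachmayr, A. Cohen, D. Dũng, and C. Schwab, Fully discrete approximation of parametric and stochastic elliptic PDEs, *SIAM J. Numer. Anal.*, **55** (2017), 2151–2186.

[2] M. Bachmayr, A. Cohen, and G. Migliorati, Sparse polynomial approximation of parametric elliptic PDEs. Part I: Affine coefficients, *ESAIM Math. Model. Numer. Anal.*, **51** (2017), 321–339.

[3] P. Chen, U. Villa, and O. Ghattas, Taylor approximation and variance reduction for PDE-constrained optimal control under uncertainty, *J. Comput. Phys.*, **385** (2019), 163–186.

[4] W. Deng, H. Song, H. Wang, and J. Yang, Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert space, *arXiv:2603.09447*, 2026.

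[5] S.J. Fromm, Potential space estimates for Green potentials in convex domains, *Proc. Amer. Math. Soc.*, **119** (1993), 225–233.

[6] R.N. Gantner, L. Herrmann, and C. Schwab, Quasi-Monte Carlo integration for affine-parametric, elliptic PDEs: Local supports and product weights, *SIAM J. Numer. Anal.*, **56** (2018), 111–135.

[7] C. Geiersbach and G.C. Pflug, Projected stochastic gradients for convex constrained problems in Hilbert spaces, *SIAM J. Optim.*, **29** (2019), 2079–2099.

[8] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[9] P.A. Guth, V. Kaarnioja, F.Y. Kuo, C. Schillings, and I.H. Sloan, A quasi-Monte Carlo method for optimal control under uncertainty, *SIAM/ASA J. Uncertain. Quantification*, **9** (2021), 354–383.

[10] D. Hsu and S. Sabato, Loss minimization and parameter estimation with heavy tails, *J. Mach. Learn. Res.*, **17**:18 (2016), 1–40.

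[11] P. Kritzer, F.Y. Kuo, D. Nuyens, and M. Ullrich, Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension, *J. Approx. Theory*, **240** (2019), 96–113.

[12] F.Y. Kuo, C. Schwab, and I.H. Sloan, Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients, *SIAM J. Numer. Anal.*, **50** (2012), 3351–3374.

[13] C. Litterer and T. Lyons, High order recombination and an application to cubature on Wiener space, *Ann. Appl. Probab.*, **22** (2012), 1301–1327.

[14] M. Martin, S. Krumscheid, and F. Nobile, Complexity analysis of stochastic gradient methods for PDE-constrained optimal control problems with uncertain parameters, *ESAIM Math. Model. Numer. Anal.*, **55** (2021), 1599–1633.

[15] M. Martin and F. Nobile, PDE-constrained optimal control problems with uncertain parameters using SAGA, *arXiv:1810.13378*, 2018.

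[16] R.A. Meyer, C. Musco, C. Musco, and D.P. Woodruff, Hutch++: Optimal stochastic trace estimation, in: *Symposium on Simplicity in Algorithms*, SIAM, 2021, 142–155.

[17] J. Milz, Reliable error estimates for optimal control of linear elliptic PDEs with random inputs, *SIAM/ASA J. Uncertain. Quantification*, **11** (2023), 1139–1163.

[18] F. Nobile and T. Vanzan, A combination technique for optimal control problems constrained by random PDEs, *SIAM/ASA J. Uncertain. Quantification*, **12** (2024), arXiv:2211.00499.

[19] H. Song, H. Wang, J. Wu, and J. Yang, Stochastic proximal linearized ADMM for sparse distribution control problem constrained by random elliptic equation, published online April 2, 2026.

[20] J. Zech and C. Schwab, Convergence rates of high dimensional Smolyak quadrature, *ESAIM Math. Model. Numer. Anal.*, **54** (2020), 1259–1307.
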